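# EXACT SECOND-ORDER CONDITIONS FOR BANG-BANG CONTROL PROBLEMS WITH ARBITRARY SWITCHING SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the optimal constant of local quadratic growth in $L^1(\Omega)$ at a stationary bang-bang control of a semilinear elliptic problem. The domain is Lipschitz, its dimension is at most three, and the coefficients are bounded and measurable. The constant is the minimum of a linear-quadratic functional over measures dominated by blow-ups of the adjoint state. This yields a necessary and sufficient second-order condition without a structural assumption on the adjoint state and without its differentiability. For planar problems with Lipschitz coefficients, bounded data, and uniformly separated control bounds, we prove that quadratic growth forces the adjoint state to be transversal wherever the control switches. If, in addition, the boundary and the adjoint state are of class $C^2$ and the gap between the bounds is continuous, we obtain a no-gap condition in closed form, with no restriction on the zeros of the adjoint state.

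**Key words.** bang-bang control, no-gap second-order conditions, quadratic growth, blow-up, switching set

**AMS subject classifications.** 49K20, 49K30, 35J61

## 1. Introduction.

We determine when a bang-bang control satisfies a quadratic growth condition. The problem under study is

$$
\text{(P)}\qquad \text{minimize } J(u):=\int_\Omega L(x,y_u(x))\,dx\quad\text{over }\ \mathcal U_{\rm ad}:=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\},
$$

where $\Omega\subset\mathbb R^n$, $n\le3$, and $y_u$ solves

$$
Ay+a(\cdot,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma:=\partial\Omega. \tag{1.1}
$$

Let $\bar u$ be a stationary control with adjoint state $\bar\varphi$, and write $\|\cdot\|_1$ for the norm of $L^1(\Omega)$. By *quadratic growth* we mean that there are $c,\varepsilon>0$ with

$$
J(u)\ge J(\bar u)+c\|u-\bar u\|_1^2\qquad\text{for all }u\in\mathcal U_{\rm ad}\text{ with }\|u-\bar u\|_1\le\varepsilon. \tag{1.2}
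$$

Casas, Wachsmuth, and Wachsmuth [4, Theorem 2.8 and Corollary 2.15] derived (1.2) from two hypotheses. The first is the structural assumption

$$
|\{x\in\Omega:|\bar\varphi(x)|\le\varepsilon\}|\le K\varepsilon\qquad\forall\varepsilon>0. \tag{1.3}
$$

The second is the bound

$$
J''(\bar u)\mu^2\ge-\kappa'\|\mu\|^2\qquad\forall\mu\in\mathcal T_{\bar u} \tag{1.4}
$$

for some $\kappa'<\kappa:=(4K\|\beta-\alpha\|_{L^\infty(\Omega)})^{-1}$. Here $\mathcal T_{\bar u}$ is a cone of measures on the zero set of $\bar\varphi$. Necessary conditions were left open in [4].

Under a bound of type (1.3), Christof and Wachsmuth [7] characterized (1.2) by means of a directional curvature functional. This functional is defined as an infimum over sequences of admissible controls. They evaluated it when $\bar\varphi$ is of class $C^1$ and *transversal*, that is, when $\nabla\bar\varphi\neq0$ at its zeros. The evaluation was extended to other convex integrands in [16], again in a transversal setting. A different line of work assumes coercivity with respect to the linearized state [1, 3, 11], or growth of the sum of the first two variations on $\mathcal U_{\rm ad}$ [2, 9].

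We remove the structural assumption and transversality at the same time. The sublevel sets of $|\bar\varphi|$ are rescaled in a space with an additional variable $s$, which records the rescaled height. Their limits determine a class $\mathcal A$ of measures $m$, which does not involve $J''(\bar u)$. Each $m$ induces a signed measure $\mu_m$ on $\{\bar\varphi=0\}$. Our main result, Theorem 2.4, states that for every stationary bang-bang control, and under the assumptions on the data made in [4],

$$
\liminf_{\substack{u\in\mathcal U_{\rm ad}\\ 0<\|u-\bar u\|_1\to0}}\frac{J(u)-J(\bar u)}{\|u-\bar u\|_1^2}
=\min\Big\{\int s\,dm+\frac12J''(\bar u)\mu_m^2:\ m\in\mathcal A\text{ of mass }1\Big\}.
$$

This gives a necessary condition for local optimality, a necessary and sufficient condition for (1.2), and the best constant in (1.2). The sufficient condition of [4] follows with $4\kappa$ in place of $\kappa$. The proof also evaluates the curvature functional of [7] for every continuous adjoint state.

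In the plane we can say more. For Lipschitz coefficients, bounded data, and uniformly separated bounds, transversality at the switching points is a *consequence* of (1.2); see Theorem 2.10. If moreover $\Gamma$ and $\bar\varphi$ are of class $C^2$ and $\beta-\alpha$ is continuous, Theorem 2.12 characterizes (1.2) by an explicit quadratic form. Besides the surface term of [7], this form contains point terms at zeros where $\bar\varphi$ does not change sign. Corollary 2.14 treats conical switching surfaces in dimension three.

Several of our tools are borrowed. The additional variable is in the spirit of Young measures. The splitting of a limit into a closed blow-up set and a Radon measure is familiar from boundary traces [13]. The divergence of $\int|\nabla\bar\varphi|^{-1}$ along a curve through a critical point is the mechanism behind the instability of crosses found by Monneau and Weiss [14]; see [6, 10] for related free boundary problems. Our estimate on closed level curves is Talenti's computation [15].

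Section 2 treats (P). Section 3 records an abstract version of the main result.

## 2. The elliptic bang-bang problem.

### 2.1. Preliminary results.

We use the assumptions of [4] on the data. Let $n\le 3$ and $\alpha,\beta\in L^\infty(\Omega)$, with $b:=\beta-\alpha\ge0$ and $b\not\equiv0$. The functions $a,L:\Omega\times\mathbb R\to\mathbb R$ are Carathéodory and of class $C^2$ in $y$. Fix $\bar p\ge1$ with $\bar p>n/2$.

**(A1)** We have $a(\cdot,0)\in L^{\bar p}(\Omega)$ and $\partial_ya\ge0$. For each $M>0$, the functions $\partial_ya$ and $\partial_y^2a$ are bounded on $\Omega\times[-M,M]$, and $\partial_y^2a$ is uniformly continuous in $y$ there, uniformly in $x$.

**(A2)** We have $L(\cdot,0)\in L^1(\Omega)$. For each $M>0$, on $\Omega\times[-M,M]$ the function $|\partial_yL|$ has a majorant in $L^{\bar p}(\Omega)$, and $\partial_y^2L$ is bounded and uniformly continuous in $y$, uniformly in $x$.

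**(A3)** $\Omega$ is a bounded Lipschitz domain and $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$, where $a_{ij}\in L^\infty(\Omega)$ and $\sum_{i,j}a_{ij}\xi_i\xi_j\ge\lambda_A|\xi|^2$ with $\lambda_A>0$.

Fix $\bar u\in\mathcal U_{\rm ad}$ with state $\bar y$. We call $v$ *feasible* if $\bar u+v\in\mathcal U_{\rm ad}$. The adjoint state $\bar\varphi\in H_0^1(\Omega)\cap C(\bar\Omega)$ solves

$$
A^*\bar\varphi+\partial_ya(\cdot,\bar y)\bar\varphi=\partial_yL(\cdot,\bar y).
$$

We put $Z:=\{x\in\Omega:\bar\varphi(x)=0\}$. By [4, Theorems 2.1 and 2.2],

$$
J'(\bar u)v=\int_\Omega\bar\varphi v\,dx,\qquad J''(\bar u)v^2=\int_\Omega hz_v^2\,dx .
$$

Here $h:=\partial_y^2L(\cdot,\bar y)-\bar\varphi\,\partial_y^2a(\cdot,\bar y)\in L^\infty(\Omega)$, and $z_v\in H_0^1(\Omega)$ solves $Az+\partial_ya(\cdot,\bar y)z=v$. For feasible $v$ with $\|v\|_1\to0$ we have

$$
J(\bar u+v)=J(\bar u)+J'(\bar u)v+\tfrac12J''(\bar u)v^2+o(\|v\|_1^2). \tag{2.1}
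$$

This is Taylor's formula combined with [4, (2.27)]. That estimate rests on [1, Lemma 2.7] and does not use (1.3).

For $f\in L^2(\Omega)$, let $p_f\in H_0^1(\Omega)$ solve $A^*p+\partial_ya(\cdot,\bar y)p=f$. Since $n\le3$, the global Hölder estimate [12, Theorem 8.29] shows that $f\mapsto p_f$ is compact from $L^2(\Omega)$ to $C(\bar\Omega)$. Its adjoint extends $v\mapsto z_v$ to the space $\mathcal M(\bar\Omega)$ of finite signed measures. Thus $J''(\bar u)$ is a bounded quadratic form on $\mathcal M(\bar\Omega)$, and

$$
\mu_k\overset{*}{\rightharpoonup}\mu\ \text{ in }\mathcal M(\bar\Omega)\quad\Longrightarrow\quad J''(\bar u)\mu_k^2\to J''(\bar u)\mu^2. \tag{2.2}
$$

The function $z_\mu$ depends only on $\mu|_\Omega$, because $p_f$ vanishes on $\Gamma$.

We define the *growth constant*

$$
\gamma(\bar u):=\liminf_{\substack{v\text{ feasible}\\0<\|v\|_1\to0}}\frac{J(\bar u+v)-J(\bar u)}{\|v\|_1^2}.
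$$

Then (1.2) is equivalent to $\gamma(\bar u)>0$. Local optimality, which we always understand in $L^1(\Omega)$, implies $\gamma(\bar u)\ge0$. From now on we assume:

**(A4)** The control $\bar u$ is stationary, i.e., $J'(\bar u)v\ge0$ for all feasible $v$, and bang-bang, i.e., $\bar u\in\{\alpha,\beta\}$ a.e.

*Remark 2.1.* Both properties are necessary for (1.2); compare [5]. For stationarity this is classical. Suppose that $\bar u$ is stationary and that $G=\{\alpha+\delta\le\bar u\le\beta-\delta\}$ has positive measure for some $\delta>0$. Then $\bar\varphi=0$ a.e. on $G$. The functions $v_k=k^{-1}\chi_G\operatorname{sign}\sin(kx_1)$ are feasible for large $k$, and $kv_k\rightharpoonup0$ in $L^2(\Omega)$. Hence (2.1) and (2.2) give $\gamma(\bar u)\le0$.

### 2.2. Blow-ups of the adjoint state.

Set $\bar\sigma:=1$ where $\bar u=\alpha$, and $\bar\sigma:=-1$ elsewhere. By (A4), the feasible directions are exactly the functions $v=\bar\sigma\theta b$ with $\theta$ measurable and $0\le\theta\le1$. They satisfy

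$$
J'(\bar u)v=\int_\Omega|\bar\varphi|\,|v|\,dx .
$$

A feasible $v$ with $\|v\|_1\approx t$ and $J'(\bar u)v=O(t^2)$ has most of its mass where $|\bar\varphi|=O(t)$. We therefore record position, direction, and rescaled height. Let

$$
X:=\bar\Omega\times\{-1,1\}\times[0,\infty),\qquad \Lambda_t(x):=\big(x,\bar\sigma(x),|\bar\varphi(x)|/t\big),
$$

and denote the points of $X$ by $(x,\sigma,s)$. For $t>0$, define the finite measure $\nu_t$ on $X$ by

$$
\int_Xf\,d\nu_t:=\frac1t\int_\Omega f(\Lambda_t(x))\,b(x)\,dx .
$$

In terms of the measures $\omega_\varepsilon^\sigma:=\varepsilon^{-1}b\,\chi_{\{\bar\sigma=\sigma,\ |\bar\varphi|\le\varepsilon\}}\,dx$ on $\bar\Omega$, this means

$$
\nu_t\big(B\times\{\sigma\}\times[0,r]\big)=r\,\omega^\sigma_{rt}(B)\qquad(r>0). \tag{2.3}
$$

Without (1.3), the measures $\nu_t$ need not be locally bounded as $t\to0$.

**DEFINITION 2.2.** *Let $S\subset X$ be closed, and let $\nu$ be a nonnegative Radon measure on $X\setminus S$. The pair $(S,\nu)$ is a* blow-up*, generated by a sequence $t_k\to0^+$, if*

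1. *$\nu_{t_k}(O)\to\infty$ for every open $O\subset X$ that meets $S$;*
2. *$\int f\,d\nu_{t_k}\to\int f\,d\nu$ for every $f\in C_c(X\setminus S)$.*

*We denote by $\mathcal A$ the set of finite nonnegative Borel measures $m$ on $X$ such that $\int s\,dm<\infty$ and, for some blow-up $(S,\nu)$, $m\le\nu$ on $X\setminus S$.*

No restriction is placed on $m$ within $S$. If an open set $O$ satisfies $\nu_t(O)=0$ for all small $t$, then $m(O)=0$ for every $m\in\mathcal A$. In particular, $m$ is carried by the points with $\bar\varphi(x)=0$.

**LEMMA 2.3.** *Every sequence $t_k\to0^+$ has a subsequence that generates a blow-up.*

*Proof.* Take a countable base $\{O_j\}$ of $X$. Along a subsequence, $\nu_{t_k}(O_j)$ converges in $[0,\infty]$ for every $j$. Let $X\setminus S$ be the union of those $O_j$ for which the limit is finite. An open set that meets $S$ contains some $O_j$ with infinite limit, so property 1 holds. The measures $\nu_{t_k}$ are bounded on each compact subset of $X\setminus S$. Hence a further subsequence has property 2. ∎

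We call $x\in\bar\Omega$ *$\sigma$-free* if $\omega_\varepsilon^\sigma(N)\to\infty$ as $\varepsilon\to0$ for every neighborhood $N$ of $x$. By (2.3),

$$
x\text{ is }\sigma\text{-free}\quad\Longrightarrow\quad(x,\sigma,0)\in S\ \text{ for every blow-up }(S,\nu). \tag{2.4}
$$

Finally, for $m\in\mathcal A$ we define $\mu_m\in\mathcal M(\bar\Omega)$ and the *second variation* $E(m)$ by

$$
\int_{\bar\Omega}\eta\,d\mu_m:=\int_X\sigma\,\eta(x)\,dm,\qquad E(m):=\int_Xs\,dm+\frac12J''(\bar u)\mu_m^2 .
$$

### 2.3. The exact growth constant in $L^1(\Omega)$.

This subsection proves our main result.

**THEOREM 2.4.** *Assume (A1)–(A4). Then*

$$
\gamma(\bar u)=\min\{E(m):m\in\mathcal A,\ m(X)=1\}, \tag{2.5}
$$

*with $\min\emptyset=+\infty$. Moreover, $E(m)\ge\gamma(\bar u)\,m(X)^2$ for all $m\in\mathcal A\setminus\{0\}$. In particular:*

1. *If $\bar u$ is a local minimizer, then $E\ge0$ on $\mathcal A$.*
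2. *Quadratic growth holds if and only if $E>0$ on $\mathcal A\setminus\{0\}$. In this case, (1.2) holds for every positive $c$ below the minimum in (2.5), and for no $c$ above it.*

We need a compactness lemma and an approximation lemma.

**LEMMA 2.5.** *Let $t_k\to0^+$, and let $v_k$ be feasible with $\|v_k\|_1\le Ct_k$ and $J'(\bar u)v_k\le Ct_k^2$. Then there is $m\in\mathcal A$ such that, along a subsequence,*

$$
\|v_k\|_1/t_k\to m(X),\qquad v_k/t_k\overset{*}{\rightharpoonup}\mu_m\ \text{ in }\mathcal M(\bar\Omega), \tag{2.6}
$$

*and $\int s\,dm\le\liminf_kJ'(\bar u)v_k/t_k^2$.*

*Proof.* By Lemma 2.3, we may assume that $\{t_k\}$ generates a blow-up $(S,\nu)$. Let $m_k$ be the image of the measure $t_k^{-1}|v_k|\,dx$ under $\Lambda_{t_k}$. Then

$$
m_k\le\nu_{t_k},\qquad m_k(X)=\|v_k\|_1/t_k,\qquad\int s\,dm_k=J'(\bar u)v_k/t_k^2 .
$$

Thus $\{m_k\}$ is bounded and tight. A subsequence converges to a measure $m$ when tested with bounded continuous functions.

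The test functions $1$ and $\sigma\eta(x)$, with $\eta\in C(\bar\Omega)$, give (2.6). The test functions $\min\{s,R\}$, with $R\to\infty$, give the bound on $\int s\,dm$. Nonnegative test functions in $C_c(X\setminus S)$ give $m\le\nu$ on $X\setminus S$. ∎

**LEMMA 2.6.** *For every $m\in\mathcal A$ there are $t_k\to0^+$ and feasible $v_k$ that satisfy (2.6) and $J'(\bar u)v_k/t_k^2\to\int s\,dm$.*

*Proof.* Let $(S,\nu)$ be a blow-up that dominates $m$, generated by $\{t_k\}$. Fix $j\in\mathbb N$. Choose finitely many nonnegative $\zeta_i\in C_c(X)$ whose supports have diameter at most $1/j$, with $\sum_i\zeta_i\le1$ on $X$ and $\sum_i\zeta_i=1$ on $\{s\le j\}$. Put

$$
c_i:=\int_{\{s\le j\}}\zeta_i\,dm,\qquad d_{ik}:=\int_X\zeta_i\,d\nu_{t_k}.
$$

We claim that $\liminf_kd_{ik}\ge c_i$. If $\zeta_i$ is positive at a point of $S$, then $d_{ik}\to\infty$. Otherwise $(\zeta_i-\delta)_+\in C_c(X\setminus S)$ for every $\delta>0$, and

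$$
\liminf_kd_{ik}\ge\int(\zeta_i-\delta)_+\,d\nu\ge\int(\zeta_i-\delta)_+\,dm .
$$

The claim follows as $\delta\to0$.

Define

$$
\theta_k:=\sum_i\min\{1,c_i/d_{ik}\}\,\zeta_i,
$$

omitting the terms with $d_{ik}=0$. Then $0\le\theta_k\le1$. The $i$th term of $\theta_k\nu_{t_k}$ has mass $\min\{c_i,d_{ik}\}$ and is carried by $\operatorname{supp}\zeta_i$. If $c_i>0$, then $s\le j+1$ on this support.

Let $f$ be $1$-Lipschitz on $X$ with $|f|\le1+s$. Comparing the $i$th term with $\zeta_i\,m|_{\{s\le j\}}$ and summing over $i$, we get

$$
\Big|\int f\theta_k\,d\nu_{t_k}-\int f\,dm\Big|\le(j+2)\sum_i(c_i-d_{ik})_++\frac{m(X)}j+\int_{\{s>j\}}(1+s)\,dm .
$$

By the claim, there is $k=k(j)\ge j$ for which the first term on the right is at most $1/j$. The right-hand side then tends to zero as $j\to\infty$.

For this $k$, the direction $v:=\bar\sigma b\,(\theta_k\circ\Lambda_{t_k})$ is feasible, and

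$$
\int f\theta_k\,d\nu_{t_k}=\frac1{t_k}\int_\Omega f(\Lambda_{t_k}(x))\,|v(x)|\,dx .
$$

Take for $f$ the functions $1$, $s$, and suitable multiples of $\sigma\eta(x)$ with $\eta$ Lipschitz. Since Lipschitz functions are dense in $C(\bar\Omega)$ and the masses are bounded, all three convergences follow. ∎

*Proof of Theorem 2.4.* Let $m\in\mathcal A\setminus\{0\}$, and take $t_k,v_k$ from Lemma 2.6. By (2.1) and (2.2),

$$
\frac{J(\bar u+v_k)-J(\bar u)}{\|v_k\|_1^2}\to\frac{E(m)}{m(X)^2}.
$$

Hence $E(m)\ge\gamma(\bar u)m(X)^2$. If $\gamma(\bar u)=+\infty$, this shows that $\mathcal A=\{0\}$, and (2.5) holds.

Now let $\gamma(\bar u)<\infty$. Choose feasible $v_k$ that realize the lower limit defining $\gamma(\bar u)$, and put $t_k:=\|v_k\|_1$. Since $|J''(\bar u)v_k^2|\le Ct_k^2$, the expansion (2.1) gives $J'(\bar u)v_k\le C't_k^2$. Lemma 2.5 and (2.2) provide $m\in\mathcal A$ with $m(X)=1$ and $E(m)\le\gamma(\bar u)$. This proves (2.5), including attainment. Statements 1 and 2 follow. ∎

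*Remark 2.7.* The directional curvature functional of [7] assigns to a critical direction $\mu\in\mathcal M(\Omega)$ the infimum of $\liminf_k2J'(\bar u)v_k/t_k^2$ over all $t_k\to0^+$ and feasible $v_k$ with $v_k/t_k\overset{*}{\rightharpoonup}\mu$ in $\mathcal M(\Omega)$. Lemmas 2.5 and 2.6 show that this value is

$$
2\inf\Big\{\int s\,dm:\ m\in\mathcal A,\ \mu_m|_\Omega=\mu\Big\}.
$$

Next we recover the result of [4]. The cone $\mathcal T_{\bar u}$ consists of the finite measures on $Z$ that are nonnegative on every open ball in $\Omega$ where $\bar\varphi\ge0$, and nonpositive on every open ball in $\Omega$ where $\bar\varphi\le0$. Set

$$
K_0:=\limsup_{\varepsilon\to0}\frac1\varepsilon\int_{\{|\bar\varphi|\le\varepsilon\}}b\,dx .
$$

Under (1.3) we have $1/K_0\ge4\kappa$.

**COROLLARY 2.8.** *Assume (A1)–(A4), $K_0<\infty$, and (1.4) with some $\kappa'\ge0$. Then $\gamma(\bar u)\ge\frac12(1/K_0-\kappa')$. In particular, $\kappa'<1/K_0$ implies quadratic growth.*

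*Proof.* By (2.3), every blow-up satisfies $S=\emptyset$ and $\nu(\{s<r\})\le K_0r$. If $K_0=0$, then $\mathcal A=\{0\}$. Otherwise, each $m\in\mathcal A$ of mass $1$ satisfies

$$
\int s\,dm=\int_0^\infty m(\{s\ge r\})\,dr\ge\int_0^{1/K_0}(1-K_0r)\,dr=\frac1{2K_0}.
$$

Since $K_0<\infty$, we have $b=0$ a.e. on $Z$. If $\bar\varphi\ge0$ on an open ball $B$, it follows that the set $B\times\{-1\}\times[0,\infty)$ is null for every $\nu_t$, and hence for $m$. The same holds with the signs reversed. Thus $\mu_m|_\Omega\in\mathcal T_{\bar u}$, and its norm is at most $1$. Now apply (2.5). ∎

Example 3 below shows that the threshold $1/K_0$ is optimal.

### 2.4. Reduction to a quadratic form.

If the measures $\omega_\varepsilon^\sigma$ converge away from the free points, the variable $s$ can be eliminated.

**PROPOSITION 2.9.** *Assume (A1)–(A4). Suppose that for $\sigma=\pm1$ there are a closed set $D^\sigma$ of $\sigma$-free points and a Radon measure $\omega^\sigma$ on $\bar\Omega\setminus D^\sigma$ such that*

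$$
\int\eta\,d\omega_\varepsilon^\sigma\to\int\eta\,d\omega^\sigma\quad\text{as }\varepsilon\to0\qquad\forall\eta\in C_c(\bar\Omega\setminus D^\sigma).
$$

*Then*

$$
2\gamma(\bar u)=\min\Big\{\int g_+^2\,d\omega^++\int g_-^2\,d\omega^-+J''(\bar u)(\mu_+-\mu_-)^2\Big\}. \tag{2.7}
$$

*The minimum is taken over the measures $\mu_\pm=g_\pm\omega^\pm+\lambda_\pm$ with $\|\mu_+\|+\|\mu_-\|=1$, where $0\le g_\pm\in L^2(\omega^\pm)$ and $\lambda_\pm$ is a nonnegative measure on $D^\pm$.*

*Proof.* Let $X_\sigma:=(\bar\Omega\setminus D^\sigma)\times\{\sigma\}\times[0,\infty)$. Use (2.3), and approximate test functions by step functions in $s$. This shows that $\nu_t$ is locally bounded on $X_\sigma$ as $t\to0$ and converges there to $\omega^\sigma\otimes ds$. Thus every blow-up satisfies $S\cap X_\sigma=\emptyset$ and $\nu=\omega^\sigma\otimes ds$ on $X_\sigma$. By (2.4), it also satisfies $D^\sigma\times\{\sigma\}\times\{0\}\subset S$.

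Let $m\in\mathcal A$ have mass $1$. On $X_\sigma$ we have $m=\theta_\sigma\,\omega^\sigma\otimes ds$ with $0\le\theta_\sigma\le1$. Put $g_\sigma(x):=\int_0^\infty\theta_\sigma(x,s)\,ds$. The bathtub principle gives

$$
\int_0^\infty s\,\theta_\sigma(x,s)\,ds\ge\int_0^{g_\sigma(x)}s\,ds=\tfrac12g_\sigma(x)^2 .
$$

Let $\lambda_\sigma$ be the $x$-marginal of the restriction of $m$ to $D^\sigma\times\{\sigma\}\times[0,\infty)$. Then $\mu_m=\mu_+-\mu_-$, and $2E(m)$ is at least the expression in (2.7).

Conversely, given $g_\pm$ and $\lambda_\pm$, take $\theta_\sigma=\chi_{\{s\le g_\sigma(x)\}}$ and place $\lambda_\sigma$ at height $s=0$. This defines $m\in\mathcal A$ of mass $1$ for which equality holds. The assertion follows from (2.5). ∎

The limits are easy to find at regular zeros. Suppose that near $x\in Z$ the function $\bar\varphi$ is of class $C^1$ with nonzero gradient, and $b$ is continuous and positive. Using $\bar\varphi$ as a coordinate, we obtain

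$$
\omega^+=\omega^-=\frac{b}{|\nabla\bar\varphi|}\,\mathcal H^{n-1}|_Z\qquad\text{near }x. \tag{2.8}
$$

The same computation applies near a point of a $C^1$ boundary. There it gives (2.8), with $\Gamma$ in place of $Z$, for the sign that $\bar\varphi$ has next to $\Gamma$. The limit for the other sign is zero.

### 2.5. Planar problems.

In this subsection we assume:

**(A5)** $n=2$, the coefficients $a_{ij}$ are Lipschitz continuous, $\partial_yL(\cdot,\bar y)\in L^\infty(\Omega)$, and $\operatorname{ess\,inf}b>0$.

Then $A^*\bar\varphi\in L^\infty(\Omega)$. Interior regularity [12, Chapters 8 and 9] gives $\bar\varphi\in W^{2,p}_{\rm loc}(\Omega)$ for all $p<\infty$, and so $\bar\varphi\in C^1(\Omega)$. Moreover, $z_\mu=0$ implies $\mu|_\Omega=0$, since every function in $C_c^\infty(\Omega)$ is of the form $p_f$.

The *switching set* $\Sigma$ consists of the points of $\Omega$ all of whose neighborhoods meet both $\{\bar u=\alpha\}$ and $\{\bar u=\beta\}$ in positive measure. It is a relatively closed subset of $\Omega$, it is contained in $Z$, and it contains every point of $Z$ at which $\nabla\bar\varphi\ne0$.

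**THEOREM 2.10.** *Assume (A1)–(A5). If $x_0\in\Sigma$ and $\nabla\bar\varphi(x_0)=0$, then*

$$
\gamma(\bar u)\le\min\{0,\tfrac12J''(\bar u)\delta_{x_0}^2\}.
$$

*Consequently, suppose that quadratic growth holds, or that $\bar u$ is a local minimizer and $h<0$ a.e. Then $\nabla\bar\varphi\neq0$ on $\Sigma$, and $\Sigma$ is a one-dimensional $C^1$ submanifold of $\Omega$, possibly empty.*

The proof rests on the following lemma, which assumes nothing about the shape of the zero set.

**LEMMA 2.11.** *Assume (A1)–(A5), and let $\sigma\in\{-1,1\}$. Let $x_0\in\Omega$ be a nonisolated point of $\partial\{\sigma\bar\varphi>0\}$ with $\nabla\bar\varphi(x_0)=0$. Then $x_0$ is $\sigma$-free.*

*Proof.* We may take $x_0=0$ and $\sigma=1$.

*Step 1: a gradient bound.* We show that, for some $r_0\in(0,1)$ with $\bar B_{r_0}\subset\Omega$,

$$
|\nabla\bar\varphi(x)|\le w(|x|)\quad\text{for }0<|x|\le r_0,\qquad w(r):=Cr\log(1/r). \tag{2.9}
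$$

For this step, we make a linear change of variables so that the symmetric part of $(a_{ij}(0))$ is the identity. Let $\psi$ be the product of $\bar\varphi$ and a smooth cutoff function equal to $1$ near $0$. Then $\sum a_{ij}\partial_{ij}\psi$ is bounded. The Lipschitz continuity of the coefficients gives

$$
\Delta\psi=f_1+|x|f_2,
$$

with compactly supported $f_1\in L^\infty$ and $f_2\in L^4$. We use the Newtonian potential and the identity $\big|p/|p|^2-q/|q|^2\big|=|p-q|/(|p||q|)$ to get

$$
2\pi|\nabla\psi(x)-\nabla\psi(0)|\le|x|\int\frac{|f_1(\xi)|}{|x-\xi||\xi|}\,d\xi+|x|\int\frac{|f_2(\xi)|}{|x-\xi|}\,d\xi .
$$

The first integral is $O(\log(1/|x|))$ and the second is bounded. This proves (2.9). Note that $\int_0^rd\rho/w(\rho)=\infty$ for $0<r\le r_0$.

*Step 2: closed level curves.* Let $\mathcal C\subset B_{r_0}$ be a simple closed $C^1$ curve on which $\bar\varphi$ is constant and $\nabla\bar\varphi\ne0$. Let $G$ be the region that it encloses, and fix $M>\|A^*\bar\varphi\|_{L^\infty(\Omega)}$. On $\mathcal C$, the gradient is normal and has a fixed orientation. Ellipticity and the divergence theorem therefore give

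$$
\lambda_A\int_{\mathcal C}|\nabla\bar\varphi|\,d\mathcal H^1\le\Big|\int_GA^*\bar\varphi\,dx\Big|\le M|G| .
$$

By the isoperimetric and Cauchy–Schwarz inequalities,

$$
4\pi|G|\le\mathcal H^1(\mathcal C)^2\le\int_{\mathcal C}|\nabla\bar\varphi|\,d\mathcal H^1\int_{\mathcal C}|\nabla\bar\varphi|^{-1}\,d\mathcal H^1 .
$$

Hence

$$
\int_{\mathcal C}|\nabla\bar\varphi|^{-1}\,d\mathcal H^1\ge c_0:=4\pi\lambda_A/M. \tag{2.10}
$$

*Step 3: counting annuli.* Fix $r\le r_0$ and $N\in\mathbb N$. Nonzero points of $\partial\{\bar\varphi>0\}$ accumulate at $0$, and $1/w$ is not integrable at $0$. We can therefore choose, inductively, radii $r=R_0>R_1>\dots>R_N>0$ and points $x_j\in\partial\{\bar\varphi>0\}$ such that

$$
R_j<|x_j|<R_{j-1},\qquad\int_{R_j}^{|x_j|}\frac{d\rho}{w(\rho)}>1,\qquad\int_{|x_j|}^{R_{j-1}}\frac{d\rho}{w(\rho)}>1 .
$$

These inequalities remain true when $x_j$ is replaced by any point of a small disc $V_j$ centered at $x_j$. In $V_j$, the function $\bar\varphi$ takes the value $0$ and a positive value. So there is $\tau_0>0$ such that every $\tau\in(0,\tau_0)$ is attained in every $V_j$.

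For a function of two variables of class $W^{2,p}_{\rm loc}$ with $p>2$, the set of critical values is null [8]. Let $\tau\in(0,\tau_0)$ be a regular value of $\bar\varphi$. Consider a component $\mathcal C_j$ of

$$
\{\bar\varphi=\tau\}\cap\{R_j<|x|<R_{j-1}\}
$$

that meets $V_j$. It is a $C^1$ curve. If it is compact, then (2.10) applies to it. If not, its closure meets the boundary of the annulus. In that case (2.9) and the choice of radii give $\int_{\mathcal C_j}|\nabla\bar\varphi|^{-1}d\mathcal H^1\ge1$.

The annuli are disjoint. By the coarea formula, for $\varepsilon<\tau_0$,

$$
|\{0<\bar\varphi<\varepsilon\}\cap B_r|\ge\int_0^\varepsilon\int_{\{\bar\varphi=\tau\}\cap B_r}\frac{d\mathcal H^1}{|\nabla\bar\varphi|}\,d\tau\ge N\min\{1,c_0\}\,\varepsilon .
$$

On this set $\bar\sigma=1$ a.e., and $b$ is bounded away from zero. Since $r$ and $N$ were arbitrary, the origin is $1$-free. ∎

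*Proof of Theorem 2.10.* We show that $x_0$ is $\sigma$-free for both signs. Fix $\sigma$. If every neighborhood of $x_0$ meets $\{\bar\varphi=0,\ \bar\sigma=\sigma\}$ in positive measure, then $x_0$ is $\sigma$-free by definition.

Otherwise, $\sigma\bar\varphi>0$ a.e. on $\{\bar\sigma=\sigma\}$ near $x_0$. Since $x_0\in\Sigma\subset Z$, it follows that $x_0\in\partial\{\sigma\bar\varphi>0\}$. Suppose that $x_0$ is isolated in this boundary. A punctured disc is connected, so $\sigma\bar\varphi>0$ on a punctured disc around $x_0$. This contradicts $x_0\in\Sigma$. Hence Lemma 2.11 applies.

By (2.4), both $\delta_{(x_0,1,0)}$ and $\frac12(\delta_{(x_0,1,0)}+\delta_{(x_0,-1,0)})$ belong to $\mathcal A$. Their second variations are $\frac12J''(\bar u)\delta_{x_0}^2$ and $0$. Theorem 2.4 gives the asserted bound.

If $h<0$ a.e., then $J''(\bar u)\delta_{x_0}^2<0$, because $z_{\delta_{x_0}}\ne0$. Thus, in both cases named in the theorem, $\Sigma=\{x\in Z:\nabla\bar\varphi(x)\ne0\}$. The implicit function theorem completes the proof. ∎

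To obtain a condition in closed form, we add a regularity assumption.

**(A6)** $\Gamma$ is of class $C^2$, $\bar\varphi\in C^2(\bar\Omega)$, and $b\in C(\bar\Omega)$ is positive on $\bar\Omega$.

By Schauder theory, $\bar\varphi\in C^2(\bar\Omega)$ holds if $\Gamma\in C^{2,\vartheta}$ and $a_{ij}\in C^{1,\vartheta}(\bar\Omega)$ for some $\vartheta>0$, and $\partial_ya$ and $\partial_yL$ are Hölder continuous on bounded sets. So (A6) can be ensured through the data alone.

Let $Z^\sigma$ be the set of points of $Z$ near which $\bar\sigma=\sigma$ a.e. Then $Z$ is the disjoint union of $\Sigma$, $Z^+$, and $Z^-$. At a point of $Z^\sigma$ the function $\sigma\bar\varphi$ has a local minimum, so $\det D^2\bar\varphi\ge0$ there.

Let $\mathcal K$ be the cone of finite measures on $Z^+\cup Z^-$ that are nonnegative on $Z^+$ and nonpositive on $Z^-$. If $\Sigma$ is a compact curve, then for $g\in L^2(\Sigma)$ and $\mu\in\mathcal K$ we set

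$$
\begin{aligned}
Q(g,\mu):={}&\int_\Sigma\frac{|\nabla\bar\varphi|}{b}\,g^2\,d\mathcal H^1+\sum_{x\in Z^+\cup Z^-}\frac{\sqrt{\det D^2\bar\varphi(x)}}{2\pi\,b(x)}\,\mu(\{x\})^2\\
&+J''(\bar u)\big(g\,\mathcal H^1|_\Sigma+\mu\big)^2 .
\end{aligned}
$$

**THEOREM 2.12.** *Assume (A1)–(A6). Quadratic growth holds if and only if the following two conditions are satisfied:*

*(a) $\nabla\bar\varphi\ne0$ on $\Sigma\cup\Gamma$;*

*(b) $Q(g,\mu)>0$ for all nonzero $(g,\mu)\in L^2(\Sigma)\times\mathcal K$.*

*Under (a), the set $\Sigma$ is a finite union of disjoint closed $C^2$ curves, and local optimality of $\bar u$ implies $Q\ge0$ on $L^2(\Sigma)\times\mathcal K$.*

*Proof. Step 1: necessity of (a).* On $\Sigma$, this is Theorem 2.10. Suppose that $\nabla\bar\varphi(x_0)=0$ at some $x_0\in\Gamma$. Choose coordinates centered at $x_0$ in which $\Omega$ is locally $\{x_2>\phi(x_1)\}$. We have $|\nabla\bar\varphi(x)|\le C|x|$. Integrating vertically from $\Gamma$ gives, for small $r$,

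$$
|\bar\varphi(x)|\le C'x_1\big(x_2-\phi(x_1)\big)\qquad\text{if }0<x_2-\phi(x_1)<x_1<r .
$$

Within this region, the set $\{|\bar\varphi|\le\varepsilon\}$ therefore has area at least

$$
\int_{\sqrt{\varepsilon/C'}}^r\frac{\varepsilon}{C'x_1}\,dx_1 .
$$

Hence $(\omega^+_\varepsilon+\omega^-_\varepsilon)(N)\to\infty$ for every neighborhood $N$ of $x_0$. By (2.3), for any blow-up at least one of the points $(x_0,\pm1,0)$ lies in $S$. The Dirac measure at that point has $E=0$, since $x_0\in\Gamma$. Thus $\gamma(\bar u)\le0$.

*Step 2: the limit measures.* Assume (a). Then $\bar\varphi$ has no zeros in $\Omega$ near $\Gamma$, so $Z$ is compact. The sets $\Sigma$, $Z^+$, and $Z^-$ are relatively open in $Z$ and partition it. Hence each of them is compact. The description of $\Sigma$ follows from the implicit function theorem. Put

$$
D^\sigma:=\{x\in Z^\sigma:\det D^2\bar\varphi(x)=0\}.
$$

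Let $x\in Z^\sigma$ and $H:=\sigma D^2\bar\varphi(x)$. For every $\delta>0$ and all sufficiently small $\xi$,

$$
\tfrac12\xi^\top(H-\delta I)\xi\le|\bar\varphi(x+\xi)|\le\tfrac12\xi^\top(H+\delta I)\xi .
$$

For a positive definite matrix $P$, the ellipse $\{\frac12\xi^\top P\xi\le\varepsilon\}$ has area $2\pi\varepsilon/\sqrt{\det P}$. Letting first $\varepsilon\to0$ and then $\delta\to0$, we reach the following conclusions.

- If $x\in D^\sigma$, then $x$ is $\sigma$-free.
- If $x\in Z^\sigma\setminus D^\sigma$, then $x$ is an isolated zero, and near $x$ the measures $\omega_\varepsilon^\sigma$ converge to $2\pi b(x)(\det H)^{-1/2}\delta_x$.

In both cases, $\omega_\varepsilon^{-\sigma}$ vanishes near $x$. Near $\Sigma\cup\Gamma$ the limits are given by (2.8) and the comment after it. Near points with $\bar\varphi\neq0$ they vanish. A partition of unity shows that the hypotheses of Proposition 2.9 hold.

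*Step 3: evaluation.* On $\Sigma\cup\Gamma$ we pass to densities with respect to $\mathcal H^1$. We denote them by $g_+,g_-\in L^2(\Sigma)$ and $g_0\in L^2(\Gamma)$; all three are nonnegative. The set $Z^\sigma\setminus D^\sigma$ is countable, and $\omega^\sigma$ charges each of its points. Hence the remaining part of $\mu_+-\mu_-$ in (2.7) is an arbitrary element $\mu\in\mathcal K$. Formula (2.7) becomes

$$
2\gamma(\bar u)=\min\Big\{Q(g_+-g_-,\mu)+2\int_\Sigma\frac{|\nabla\bar\varphi|}b\,g_+g_-\,d\mathcal H^1+\int_\Gamma\frac{|\nabla\bar\varphi|}b\,g_0^2\,d\mathcal H^1\Big\}, \tag{2.11}
$$

subject to

$$
\|g_++g_-\|_{L^1(\Sigma)}+\|g_0\|_{L^1(\Gamma)}+\|\mu\|=1 .
$$

Suppose that (b) holds. All three terms in (2.11) are then nonnegative. If their sum vanished, we would have $g_+=g_-$, $\mu=0$, $g_+g_-=0$, and $g_0=0$. This contradicts the normalization. Since the minimum is attained, $\gamma(\bar u)>0$.

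Conversely, let $(g,\mu)\ne0$. Take $g_0=0$, and let $g_\pm$ be the positive and negative parts of $g$. By homogeneity,

$$
Q(g,\mu)\ge2\gamma(\bar u)\big(\|g\|_{L^1(\Sigma)}+\|\mu\|\big)^2 .
$$

This proves the necessity of (b) and the last assertion of the theorem. ∎

**COROLLARY 2.13.** *Assume (A1)–(A6) and $h>0$ a.e. Then quadratic growth holds if and only if $\nabla\bar\varphi\ne0$ on $\Sigma\cup\Gamma$.*

*Proof.* Under (a), a nonzero pair $(g,\mu)$ defines a nonzero measure $g\mathcal H^1|_\Sigma+\mu$ on $\Omega$, because the two summands have disjoint supports. Its linearized state is nonzero, so (b) holds. ∎

This applies, for instance, to quadratic tracking problems with a linear state equation that satisfy (A5) and (A6).

### 2.6. Dimension three and examples.

In dimension three, singular switching sets are compatible with quadratic growth.

**COROLLARY 2.14.** *Let $n=3$, and assume (A1)–(A4) and (A6). Suppose that $\nabla\bar\varphi\ne0$ on $\Gamma$, and that $D^2\bar\varphi$ is invertible at every point of $Z$ where $\nabla\bar\varphi=0$. Let $Z_r:=\{x\in Z:\nabla\bar\varphi(x)\ne0\}$. Then quadratic growth holds if and only if*

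$$
\int_{Z_r}\frac{|\nabla\bar\varphi|}b\,g^2\,d\mathcal H^2+J''(\bar u)\big(g\,\mathcal H^2|_{Z_r}\big)^2>0
$$

*for every nonzero $g$ for which the first integral is finite.*

*Proof.* The set $Z\setminus Z_r$ is finite. At each of its points, two eigenvalues of the Hessian have the same sign. After a rotation, and after replacing $\bar\varphi$ by $-\bar\varphi$ if needed, the Hessian with respect to $(x_1,x_2)$ is at least $cI$, with $c>0$, on all small closed cubes centered at that point.

On each horizontal slice of such a cube, use polar coordinates centered at a minimum point of $\bar\varphi$ in the slice. Then $\partial_\rho\bar\varphi\ge c\rho$. So the set $\{|\bar\varphi|\le\varepsilon\}$ has area at most $4\pi\varepsilon/c$ in the slice. Consequently, a cube of side $\ell$ has $\omega_\varepsilon^\pm$-measure at most $C\ell$, uniformly in $\varepsilon$.

Thus no mass concentrates at $Z\setminus Z_r$. Proposition 2.9 applies with $D^\pm=\emptyset$ and with finite measures $\omega^\pm$, which are given on $Z_r$ by (2.8). Their finiteness also shows that every $g$ in the statement is integrable. Step 3 of the proof of Theorem 2.12, with $\mu=0$, completes the argument. ∎

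In the following examples, $\Omega$ is the unit ball, $A=-\Delta$, and $a=0$. We prescribe $\bar\varphi$ and put $f:=-\Delta\bar\varphi$.

*Example 1 (growth without the structural assumption).* Let $n=2$, $\alpha=0$, $\beta=1$, $\bar u=0$, and

$$
L=fy+\tfrac12y^2,\qquad\bar\varphi=(1-|x|^2)\big(|x|^2-\tfrac14\big)^2 .
$$

The set $\{|\bar\varphi|\le\varepsilon\}$ has area of order $\sqrt\varepsilon$, so (1.3) fails. Since $\Sigma=\emptyset$ and $\nabla\bar\varphi\neq0$ on $\Gamma$, Corollary 2.13 gives quadratic growth.

*Example 2 (limits of Theorem 2.10).* Let $\alpha=-1$, $\beta=1$, $L=fy$, and $\bar u=-\operatorname{sign}\bar\varphi$. Then $J''(\bar u)=0$. For $n=3$, take

$$
\bar\varphi=(1-|x|^2)\big(4|x|^4+x_1^2+x_2^2-x_3^2\big).
$$

Corollary 2.14 gives quadratic growth, although the switching surface has a conical point.

For $n=2$ and $0<\vartheta<1$, take

$$
\bar\varphi=(1-|x|^2)\,|x|^{-\vartheta}\big(|x|^4-x_1x_2\big).
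$$

Then $f\in L^p(\Omega)$ for $p<2/\vartheta$. The switching set is a lemniscate that crosses itself at the origin, and all other zeros of $\bar\varphi$ in $\bar\Omega$ are regular. On the circle of radius $r\le1/2$, the set $\{|\bar\varphi|\le\varepsilon\}$ has length at most $C\varepsilon r^{\vartheta-1}$. Hence (1.3) holds, and Corollary 2.8 gives quadratic growth. So the boundedness of $\partial_yL(\cdot,\bar y)$ in (A5) cannot be replaced by integrability of any finite order.

*Example 3 (optimal threshold and nonunique blow-ups).* Let $n=2$, $\alpha=0$, $\beta=\chi_{B_{1/2}}$, and $\bar u=0$. For $0\le\varrho\le1/10$, put

$$
F(t):=t^2(1+\varrho\sin\log t),\qquad\bar\varphi(x):=\zeta(|x|)\,F'(\pi|x|^2).
$$

Here $\zeta$ is smooth, equals $1$ on $[0,1/2]$, is positive on $[0,1)$, and has a simple zero at $1$. We have $1\le F''\le3$, and $tF'''(t)$ is bounded. Therefore $\bar\varphi\in C^{1,1}(\bar\Omega)$, and (1.3) holds.

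Given $d<1$, let $L=fy-\frac c2y^2$, where $c\|z_{\delta_0}\|_{L^2(\Omega)}^2=2(1-d)$. Then

$$
J(u)=\int_\Omega\bar\varphi u\,dx-\frac c2\|z_u\|_{L^2(\Omega)}^2 .
$$

For small $t>0$, let $j(t)$ be the minimum of $J$ over the admissible controls with $\int u\,dx=t$. These controls satisfy $\int\bar\varphi u\,dx\ge F(t)$, with equality for the characteristic function of the centered disc of area $t$. Both this competitor and the minimizers satisfy $\int\bar\varphi u\,dx=O(t^2)$, and hence $u/t\overset{*}{\rightharpoonup}\delta_0$ as $t\to0$. By (2.2),

$$
j(t)=t^2\big(d+\varrho\sin\log t+o(1)\big),\qquad\gamma(\bar u)=d-\varrho .
$$

First let $\varrho=0$. Then $K_0=1/2$, and the smallest constant in (1.4) is $\kappa'=2(1-d)$. So the estimate of Corollary 2.8 is an equality. If $\kappa'>1/K_0$, then $\bar u$ is not a local minimizer.

Now let $\varrho>0$. For small $t$, the quantity

$$
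\nu_t(\{s\le1\})=t^{-1}(F')^{-1}(t)
$$

is a nonconstant periodic function of $\log t$. Thus the blow-up is not unique, and Proposition 2.9 does not apply, although Theorem 2.4 does.

Finally, choose $d$ with $0<d-\varrho<e^{-2\pi}(d+\varrho)$, and take $t_k\to0$ with $\sin\log t_k=-1$. Then $j(t_k)<j(e^{\pm\pi}t_k)$ for large $k$. Minimize $J$ over the weakly compact set of admissible controls with

$$
e^{-\pi}t_k\le\int_\Omega u\,dx\le e^\pi t_k .
$$

At a minimizer neither of these two constraints is active, so it is a local minimizer of (P). Hence $\bar u$ satisfies (1.3) and quadratic growth, and yet it is a limit of other local minimizers.

## 3. Abstract setting.

The state equation entered the proof of Theorem 2.4 only through (2.1), (2.2), and the continuity of $\bar\varphi$. We record the resulting general statement.

Let $Y$ be a compact metric space, and let $\eta$ be a finite measure on a $\sigma$-algebra that contains its Borel sets. Let $\alpha\le\beta$ be distinct elements of $L^\infty(\eta)$, define $\mathcal U_{\rm ad}$ as before, and let $J:\mathcal U_{\rm ad}\to\mathbb R$. Fix a bang-bang control $\bar u$, and assume the following.

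**(H1)** There is $\bar\varphi\in C(Y)$ with $\int_Y\bar\varphi v\,d\eta\ge0$ for all feasible $v$.

**(H2)** There is a sequentially weak-star continuous quadratic form $q$ on $\mathcal M(Y)$ such that, for feasible $v$ with $\|v\|_{L^1(\eta)}\to0$,

$$
J(\bar u+v)=J(\bar u)+\int_Y\bar\varphi v\,d\eta+\tfrac12q(v\eta)+o(\|v\|_{L^1(\eta)}^2).
$$

**THEOREM 3.1.** *Under (H1) and (H2), Theorem 2.4 and Proposition 2.9 hold with $\bar\Omega$, $dx$, and $J''(\bar u)$ replaced by $Y$, $\eta$, and $q$.*

*Proof.* Continuity at zero and homogeneity give $|q(\mu)|\le C\|\mu\|^2$. The space $X=Y\times\{-1,1\}\times[0,\infty)$ is a locally compact separable metric space, and its subsets $\{s\le j\}$ are compact. Lipschitz functions are dense in $C(Y)$. These are the only further properties used in Lemmas 2.3, 2.5, and 2.6, in Theorem 2.4, and in Proposition 2.9. ∎

The setting of [4, Theorem 3.5] is included: take for $Y$ the one-point compactification of the space used there, and let $q$ ignore the added point. For a bang-bang control, the structural assumption of that theorem is no longer needed.

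## 4. Conclusions and outlook.

Under (A1)–(A3), the quadratic growth constant of every stationary bang-bang control is given by (2.5), whatever the zero set of its adjoint state. A positive value gives a strict local minimizer, and a negative value excludes local optimality. For planar problems satisfying (A5), quadratic growth forces transversality on the switching set. Under (A6) as well, it is characterized in closed form by Theorem 2.12.

Our results do not decide local optimality when $\gamma(\bar u)=0$. In dimension three, we have a closed form only under the hypotheses of Proposition 2.9, as in Corollary 2.14. For distributed controls in dimension $n\ge4$, the form $J''(\bar u)$ is in general unbounded on measures, and the present argument does not apply.
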